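# Confidence bounds for extreme functional expectiles beyond the range of consistent estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kernel methods for extreme conditional expectiles need the local variation of the tail index to stay negligible after extrapolation. For rough functional covariates this can exclude even the level $1-1/n$. We show that inference is possible without this requirement. We assume Pareto-type tails with a locally uniform polynomial remainder, whose exponent has a known lower bound, and continuity of the tail index and tail constant. The covariate lies in any separable semi-metric space, with no modulus of continuity or small ball condition. We construct confidence bounds for the expectile at a new curve, with coverage averaged over a shrinking cell containing that curve. Up to a factor tending to one, they are asymptotically valid at every extreme level and asymptotically exact at every polynomial level $1-n^{-b}$. Under a mild nondegeneracy condition on the covariate, no cellwise constant bound is exact throughout this model at superpolynomial levels, and no point estimator is consistent throughout it at any extreme level. The method uses exceedance counts to recover the error distribution of a preliminary, locally uniformly consistent estimator of the tail index.

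**Keywords.** Conditional tail index, confidence bounds, expectiles, extrapolation, functional covariate, heavy tails, moment problem.

## 1 Introduction

Expectiles (Newey and Powell, 1987) minimize an asymmetric squared loss. At levels above $1/2$ they are coherent and elicitable risk measures (Bellini et al., 2014; Ziegel, 2016), which has motivated their estimation far in the tail (Daouia et al., 2018). Girard et al. (2022), building on Gardes and Girard (2012), treat a heavy-tailed response $Y$ observed with a functional covariate $X$. They combine kernel smoothing with the extrapolation method of Weissman (1978), and obtain limit distributions from which confidence intervals can be built.

These results have a limited range. Let $\beta_n\to1$ be the target level and put $T_n=-\log(1-\beta_n)$. Extrapolation multiplies any error in the tail index $\gamma(x)$ by about $T_n$. Accordingly, the conditions of Theorems 2 and 3 of Girard et al. (2022) imply $\omega_{h_n}T_n\to0$, where $\omega_h$ measures the oscillation of the conditional tail on a ball of radius $h$. If $\omega_h$ is of order $h$ and small ball probabilities behave like $\exp(-h^{-\tau})$, this forces $T_n=o((\log n)^{1/\tau})$. For $\tau\ge1$, and so for Brownian covariates, the level $1-1/n$ is out of reach.

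Logarithmic rates are intrinsic to functional regression (Mas, 2012). They improve on average for Lipschitz functions under known product designs, but remain logarithmic (Liu, 2026). The extrapolation problem can be avoided by imposing a common tail index, as in the location-scale model of Chaouch and Bouchentouf (2026).

We instead let the tail index vary freely and *estimate the distribution of the error*. Let $g$ be a preliminary estimate of $\gamma$, and let $V=\exp(1-g/\gamma)-1$, which is its relative error to first order. If $\mathbb P(Y>y\mid X=x)\approx c(x)y^{-1/\gamma(x)}$, then
$$e^z\,\mathbb P\big(Y>e^{zg(X)}\big)\approx\mathbb E\big[c(X)(1+V(X))^z\big].\tag{1.1}$$
The left side is estimated by counting exceedances, much as in the informal check in Section 7 of Girard et al. (2022). The right side generates the moments of the error. When the error has size $\varepsilon$, a sample of size $N$ reveals a number of moments of order $\log N/\log(1/\varepsilon)$. Thus more moments are available when the estimator converges more slowly.

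Under the assumptions of Section 2, this gives bounds that are exact at all polynomial levels, in the cell-averaged sense of Theorem 3. For nondegenerate covariates, Theorem 4 shows that this range of levels is maximal for cellwise constant bounds, and Theorem 5 that the underlying resolution is optimal. Theorem 6 gives the best constant in a valid bound when the covariate is infinite-dimensional and the error has polynomial size and a limit distribution, apart from a sequence of critical exponents.

Several ingredients come from earlier work. Pointwise confidence intervals cannot adapt to unknown smoothness (Low, 1997), and averaging coverage over the covariate goes back to Wahba (1983). Even averaged coverage does not permit shrinking distribution-free intervals for a regression function (Barber, 2020). Known Gaussian noise does make the size of an estimation error observable (Li, 1989), and here the Pareto tail plays the role of the known noise law. The closest methods are those of Armstrong et al. (2022), who optimize over bias distributions with given moments, and Ignatiadis and Wager (2022), who optimize over a confidence set of mixing distributions. Both assume a known likelihood. We pass from moments to Wasserstein distance in the manner of Kong and Valiant (2017). Our lower bounds combine moment-matching priors (Lepski et al., 1999) with tail perturbations like those of Hall and Welsh (1984).

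In extreme value theory, Carpentier and Kim (2014) study uniformly valid intervals for an unconditional tail index. Pasche et al. (2025) calibrate arbitrary extreme quantile estimators so as to cover a future response. To our knowledge, no earlier result provides exact bounds for the conditional risk measure itself under continuity alone.

Section 2 states the assumptions. Section 3 estimates the error distribution, Section 4 constructs the expectile bounds, and Section 5 deals with optimality. Proofs are in the Appendix. The contribution is theoretical: the constants are conservative, and we make no claim about moderate sample sizes.

## 2 Notation and assumptions

Let $(X_i,Y_i)$, $1\le i\le n$, and $(X,Y)$ be independent and identically distributed in $E\times\mathbb R$, where $(E,d)$ is a separable semi-metric space. Here $X$ is the new curve, and its law is $\mu$. Let $\bar F(\cdot|x)$ be the conditional survival function. The conditional expectile $e(\beta|x)$ solves $\bar E(y|x)=1-\beta$, where
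$$\bar E(y|x)=\frac{\mathbb E[(Y-y)_+\mid X=x]}{\mathbb E[|Y-y|\mid X=x]}$$
is itself a survival function (Jones, 1994). For a distribution $G$ on $\mathbb R$, write $\mathsf q_p(G)=\inf\{u:G((-\infty,u])\ge p\}$. The Wasserstein distance of order one is $W_1$.

Fix a known $\rho>0$ and put $\kappa=\rho/(1+2\rho)$. The following condition concerns a point $x$ and a constant $M\ge2$, which need not be known.

$\mathcal H(M)$ One has $M^{-1}\le\gamma(x)\le1-M^{-1}$, $M^{-1}\le c(x)\le M$, $\mathbb E[Y_-\mid X=x]\le M$, and
$$\left|\frac{\bar F(y|x)}{c(x)y^{-1/\gamma(x)}}-1\right|\le My^{-\rho/\gamma(x)}\quad\text{for all }y\ge1.$$

This is the model of Hall and Welsh (1984), with $\rho$ a lower bound on the absolute value of the second-order parameter. It requires neither a density nor a finite variance. Our regularity assumption is as follows.

$(\mathcal C)$ For $\mu$-almost every $x$, some condition $\mathcal H(M)$ holds on a neighborhood of $x$, and $\gamma$ and $c$ are continuous at $x$.

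Compared with Girard et al. (2022), we ask for local uniformity of the remainder, but impose no rate on the oscillation in $x$. We localize with measurable partitions $\mathcal B_n$ of $E$, and write $B_n(x)$ for the cell containing $x$.

$(\mathcal B)$ For some $s>0$ and all large $n$, $\mathcal B_n$ has at most $n^{1-s}$ cells. Moreover, $\operatorname{diam}B_n(X)\to0$ in probability.

Such partitions always exist. Draw $m=\lfloor n^{1/4}\rfloor$ auxiliary points from $\mu$. Label $x$ by the first nearest auxiliary point and by $\min(m,\lfloor1/d_m(x)\rfloor)$, where $d_m(x)$ is the distance to that point. There are at most $m(m+1)$ cells, and a cell with second label $j\ge1$ has diameter at most $2/j$. By separability, $d_m(X)\to0$ almost surely. We condition on the auxiliary points throughout.

## 3 Estimation of the error distribution

In this section $B\subset E$ is a fixed region, and we observe $N\ge3$ independent pairs with the law of $(X,Y)$ given $X\in B$. Expectations refer to this law. Let $g:B\to(0,\infty)$ be a fixed measurable function, called the pilot. It may be any tail index estimate computed from other data. Put
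$$V(x)=\exp\left(1-\frac{g(x)}{\gamma(x)}\right)-1,\qquad\text{so that}\qquad\gamma(x)=\frac{g(x)}{1-\log(1+V(x))}.$$
Let $P_V$ be the law of $V=V(X)$, and let $m_j=\mathbb E[c(X)V^j]$. Let $Q$ be the weighted law $Q(A)=\mathbb E[c(X)\mathbb 1_{\{V\in A\}}]/m_0$.

Choose $\theta\in(0,\kappa)$, and then $\zeta\in(0,1/2]$ such that $\zeta(3+\log(3/\zeta))\le(\kappa-\theta)/2$. Set
$$z_0=\frac{\log N}{1+2\rho},\qquad J=\lfloor\zeta\log N\rfloor,\qquad\varepsilon_0=\tfrac12e^{-3/\zeta}.$$
With $\nabla f(z)=f(z+1)-f(z)$, define
$$\hat L(z)=\frac{e^z}N\sum_{i=1}^N\mathbb 1_{\{Y_i>e^{zg(X_i)}\}},\qquad\hat m_j=\sum_{l=0}^J\binom{-z_0}{l}\nabla^{j+l}\hat L(z_0).\tag{3.1}$$
The second formula is Newton's difference series. It carries (1.1) from $z_0$, where the tail approximation is accurate, back to $z=0$, where the differences of the right side are the $m_j$.

**Theorem 1.** *Assume that $\mathcal H(M)$ and $|V|\le\varepsilon_0$ hold on $B$. With probability at least $1-600M^6N^{-(\kappa-\theta)}$,*
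$$\left|\frac{\hat m_0}{m_0}-1\right|\le N^{-\theta}\quad\text{and}\quad\left|\frac{\hat m_j}{\hat m_0}-\int v^j\,dQ\right|\le4^jN^{-\theta}\quad\text{for all }j\ge1.\tag{3.2}$$

Let $\hat{\mathcal Q}$ be the set of probability measures $Q'$ on $[-1/2,1/2]$ such that
$$\left|\frac{\hat m_j}{\hat m_0}-\int v^j\,dQ'\right|\le4^jN^{-\theta},\qquad1\le j\le\log N.$$
For $p\in(0,1)$, our upper bound for the error is
$$\hat v_p=\sup\{\mathsf q_p(Q'):Q'\in\hat{\mathcal Q}\}.$$
Here and below, a statistic takes an arbitrary value when its definition fails. The construction does not use the size of the error, but its accuracy adapts to that size.

**Theorem 2.** *Under the assumptions of Theorem 1, put*
$$\varepsilon=\sup_B|V|,\qquad w=\frac{\sup_Bc}{\inf_Bc}-1,\qquad r=\frac{\varepsilon\log(16/\varepsilon)}{\theta\log N}+N^{-\theta/2}.$$
*On the event (3.2), $Q\in\hat{\mathcal Q}$ and $W_1(Q',Q)\le Cr$ for all $Q'\in\hat{\mathcal Q}$, where $C$ is an absolute constant. On the same event, for every $p\in(0,1)$,*
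$$P_V((-\infty,\hat v_p])\ge p-w,\tag{3.3}$$
*and for every $\delta>0$ with $p+w+\delta<1$,*
$$-\varepsilon\le\hat v_p\le\mathsf q_{p+w+\delta}(P_V)+Cr/\delta.\tag{3.4}$$

The essential point is that $r=o(1/\log N)$ whenever $\varepsilon\to0$, however slowly. This is the precision needed to extrapolate to polynomial levels.

**Remark 1.** Independence enters only through the variance of $\hat L$. Suppose instead that the law of $Y_i$ given the past satisfies $\mathcal H(M)$, and that the pilot $g_i$ is predictable, with error $|V_i|\le\varepsilon_0$. The same variance bound then holds by orthogonality of martingale differences. Theorems 1 and 2 remain true with averages over $i\le N$ in place of expectations over $X$, and no mixing condition is needed.

## 4 Confidence bounds for extreme functional expectiles

We now apply Section 3 in each cell of $\mathcal B_n$, with a pilot $g_n$ satisfying the following condition.

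$(\mathcal G)$ The pilot is independent of the sample and of $X$, and $\sup_{B_n(X)}|g_n-\gamma|\to0$ in probability.

A suitable pilot is always available. Take a second sample $(X_i',Y_i')$ of size $n$, and on a cell $B$ containing $N'$ of its points set
$$g_n=\frac{\log\max\{Y_i':X_i'\in B\}}{\log N'}.\tag{4.1}$$
With $\hat v_p$ and $\hat m_0$ computed in the cell of $x$, define
$$\hat\gamma_p(x)=\frac{g_n(x)}{1-\log(1+\hat v_p)},\qquad\hat e_p(\beta|x)=\left(\frac{\hat m_0}{1-\beta}\right)^{\hat\gamma_p(x)}\left(\hat\gamma_p(x)^{-1}-1\right)^{-\hat\gamma_p(x)}.$$
This has the form of the indirect estimator of Girard et al. (2022), with a confidence bound in place of the tail index estimate. Given the data and the cell of the new curve, the coverage of the bound $t\,\hat e_p$ is
$$C_n(t)=\frac{\mu\{x\in B_n(X):e(\beta_n|x)\le t\,\hat e_p(\beta_n|x)\}}{\mu(B_n(X))}.\tag{4.2}$$
Let $r_n$ be the quantity $r$ of Theorem 2 in that cell.

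**Theorem 3.** *Assume $(\mathcal C)$ and $(\mathcal B)$. Then the pilot (4.1) satisfies $(\mathcal G)$. For any pilot satisfying $(\mathcal G)$, any $p\in(0,1)$ and any $\delta\in(0,1)$, the following statements hold.*

*i) With probability tending to one, $\sup_{B_n(X)}|\hat\gamma_p-\gamma|\le\delta$, and $\gamma\le\hat\gamma_p$ on a $\mu$-proportion at least $p-\delta$ of $B_n(X)$.*

*ii) For every sequence $\beta_n\to1$,*
$$\mathbb P\big(C_n(1+\delta)\ge p-\delta\big)\to1.\tag{4.3}$$

*iii) If in addition $T_n=O(\log n)$, or more generally $T_nr_n\to0$ in probability, then*
$$\mathbb P\big(C_n(1-\delta)\le p+\delta\big)\to1.\tag{4.4}$$

We call a bound *exact* when (4.3) and (4.4) hold for every $\delta$. With the pilot (4.1), exactness means that $\hat e_p$ recovers the $p$-quantile of the true expectiles in the cell, up to a factor $1+o_{\mathbb P}(1)$ and a vanishing change in $p$. This holds even when those expectiles differ from one another by factors tending to infinity.

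Lower bounds are obtained in the same way from $\inf_{Q'\in\hat{\mathcal Q}}\mathsf q_{1-p}(Q')$, and combining the two gives intervals. Their relative width need not vanish, since it reflects the true variation within the cell. Omitting the last factor of $\hat e_p$ gives the same results for extreme conditional quantiles.

**Example 1.** Suppose that $\mu(B(x,h))\sim C\exp(-h^{-\tau})$ with $\tau\ge1$. Suppose also that, near $x$, $\mathcal H(M)$ holds, $\gamma$ is Lipschitz and $c$ is continuous. The ball of radius $(\frac12\log n)^{-1/\tau}$ contains a number of observations of order $\sqrt n$, and the proof of Theorem 3 applies with this ball as the cell. The pilot (4.1) has $\varepsilon=O_{\mathbb P}((\log n)^{-1/\tau})$. Hence the bounds are exact on the ball whenever
$$T_n=o\big((\log n)^{1+1/\tau}/\log\log n\big).$$
By comparison, the kernel theory for the value at the center requires $T_n=o((\log n)^{1/\tau})$.

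**Remark 2.** The value of $\rho$ need not be known if the pilot's error on the cell is $O_{\mathbb P}((\log n)^{-a})$ for some $a>0$. Theorems 1 and 2 are nonasymptotic, so one may use $\rho=1/\log\log\log n$, $\theta=\kappa/2$ and $\zeta=\kappa^2$. Then $\varepsilon_0$ decreases more slowly than any negative power of $\log n$, and still $r_n=o_{\mathbb P}(1/\log n)$. The proof of Theorem 3 is unchanged.

## 5 Optimality

The lower bounds require some nondegeneracy of the covariate.

$(\mathcal D_m)$ There is a Lipschitz map $\Phi:E\to\mathbb R^m$ such that $\Phi(X)$ has a bounded density.

A Gaussian law with infinite-dimensional support in a separable Banach space satisfies $(\mathcal D_m)$ for every $m$. Competing procedures may know $\mu$.

Let $\mathcal P$ be the family of Pareto models $\bar F(y|x)=y^{-1/\gamma(x)}$, $y\ge1$, with $\gamma:E\to[1/4,1/2]$ continuous. These models satisfy $(\mathcal C)$ for every $\rho$.

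**Theorem 4.** *Assume $(\mathcal D_1)$, let $\beta_n\to1$, and consider statistics based on $2n$ observations.*

*i) For every estimator $\tilde e_n$, there is a model in $\mathcal P$ under which $\tilde e_n(X)/e(\beta_n|X)$ does not converge to one in probability.*

*ii) Assume also $(\mathcal B)$, and suppose that $T_n/\log n$ is unbounded. For every $p\in(0,1)$ and every sequence of bounds constant on the cells of $\mathcal B_n$, there is a model in $\mathcal P$ under which these bounds are not exact.*

The bound built from (4.1) is constant on cells. Under $(\mathcal B)$ and $(\mathcal D_1)$, therefore, *cellwise constant bounds that are exact in every model satisfying $(\mathcal C)$ exist if and only if $T_n=O(\log n)$*. Some restriction on the bounds is necessary in ii), since a bound equal to $+\infty$ on a proportion $p$ of each cell and to zero elsewhere has the right coverage trivially.

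The next result returns to the setting of Section 3. It shows that the resolution $r$ has the optimal order when $N^{-\theta/2}\le\varepsilon\to0$.

**Theorem 5.** *Assume $(\mathcal D_1)$ and take $B=E$, $g\equiv1/3$. Let $1/N\le\varepsilon_N\to0$, $0<\delta<\min(p,1-p)$ and $\bar r_N=\varepsilon_N\log(1/\varepsilon_N)/\log N$. There is $c_0>0$ such that every sequence of statistics $\tilde v_N$ satisfies*
$$\liminf_{N\to\infty}\ \sup\ \mathbb P\Big(\tilde v_N\notin\big[\mathsf q_{p-\delta}(P_V)-c_0\bar r_N,\ \mathsf q_{p+\delta}(P_V)+c_0\bar r_N\big]\Big)\ge\frac12,$$
*where the supremum is over models in $\mathcal P$ with $|V|\le\varepsilon_N$.*

Finally, we consider errors with a limit distribution. Let $\sigma_N=N^{-a+o(1)}$ with $a\ge0$, and let $G$ be a distribution with infinite support. Write $V/\sigma_N\to_kG$ if $V/\sigma_N$ converges to $G$ in distribution and $\mathbb E|V/\sigma_N|^k\to\int|u|^kdG<\infty$. Define
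$$\chi_k(p)=\sup\{\mathsf q_p(G'):G'\text{ and }G\text{ have the same moments of orders }1,\dots,k\}.$$
This nondecreasing function is the classical Chebyshev–Markov bound (Karlin and Studden, 1966).

**Theorem 6.** *In i) and ii), consider a sequence of models and pilots satisfying the assumptions of Theorem 1, with $M$ fixed and $w\to0$. In ii) and iii), let $k\ge2$ be an integer with $\kappa/(k+1)<a<\kappa/k$.*

*i) Suppose that $a=0$, that $V/\sigma_N\to_jG$ for every $j$, and that $G$ is determined by its moments. Then $\hat v_p/\sigma_N\to\mathsf q_p(G)$ in probability at each continuity point $p$ of the quantile function of $G$.*

*ii) If $\theta>ka$ and $V/\sigma_N\to_kG$, then $\hat v_p/\sigma_N\le\chi_k(p)+o_{\mathbb P}(1)$ at each continuity point $p$ of $\chi_k$.*

*iii) Assume $(\mathcal D_m)$ for some $m>4/a$, and take $B=E$, $g\equiv1/3$. Let $\mathcal L$ consist of the models satisfying $\mathcal H(4)$ on $E$ with $c\equiv1$, $|V|\le\varepsilon_0$ and $\gamma$ 1-Lipschitz. Let $\tilde v_N(x)$ be any bound that, like $\hat v_p$, satisfies*
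$$\liminf_{N\to\infty}\ \inf_{\mathcal L}\ \mathbb P\big(V(X)\le\tilde v_N(X)\big)\ge p.$$
*For each $u<\chi_k(p)$, there is a sequence of models in $\mathcal L$ such that $V/\sigma_N\to_kG$ and $\liminf_N\mathbb P(\tilde v_N(X)>u\sigma_N)>0$.*

Subpolynomial errors, which are typical of functional covariates, can thus be bounded as sharply as if their law were known. For polynomial errors, the best constant depends on $a$ only through the integer part of $\kappa/a$.

**Example 2.** If $G$ is standard Gaussian and $p=0.95$, the constant in i) is $1.64$, whereas Cantelli's inequality gives $\chi_2(p)=\sqrt{19}\approx4.36$. Consider also the exponent $a=\rho/(1+(2+\tau)\rho)$, of the form arising in Example 1 of Girard et al. (2022) for a covariate of dimension $\tau$. Then $\kappa/a=1+\tau\kappa$. If $\tau\kappa>1$ is not an integer, ii) applies with $k=1+\lfloor\tau\kappa\rfloor$, so the number of usable moments grows linearly with the dimension.

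## A Appendix: proofs

We use three classical facts about polynomials (DeVore and Lorentz, 1993). Here $\|\cdot\|$ is the supremum norm on $[-1,1]$, and $P$ has degree at most $k\ge1$.

- Jackson's theorem: every 1-Lipschitz $f$ admits such a $P$ with $\|f-P\|\le C/k$.
- Bernstein's inequality: $|P'(u)|\le k\|P\|/\sqrt{1-u^2}$ for $|u|<1$.
- Bernstein's growth bound: $|P(u)|\le\|P\|\,(|u|+|u^2-1|^{1/2})^k$ for complex $u$.

### A.1 Preliminary results

**Lemma 1.** *As $\beta\to1$, uniformly over conditional laws satisfying $\mathcal H(M)$,*
$$e(\beta|x)=\left(\frac{c(x)\gamma(x)}{(1-\gamma(x))(1-\beta)}\right)^{\gamma(x)}(1+o(1)).$$

*Proof.* Integrating the tail bound gives, uniformly,
$$\mathbb E[(Y-y)_+\mid X=x]=\frac{c\gamma}{1-\gamma}\,y^{1-1/\gamma}\,(1+O(y^{-\rho})).$$
The conditional mean of $|Y|$ is uniformly bounded, so $\mathbb E[|Y-y|\mid X=x]=y+O(1)$. Thus $\bar E(y|x)=c\gamma(1-\gamma)^{-1}y^{-1/\gamma}(1+o(1))$ uniformly. Evaluate this at $1\pm\delta$ times the claimed equivalent, which tends uniformly to infinity, and use the monotonicity of $\bar E$. $\square$

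**Lemma 2.** *Let $k\ge2$ be even. Let $G$ be a distribution on $[-1,1]$ and $G'$ a distribution on $\mathbb R$, whose moments of orders $1,\dots,k$ differ by at most $2\cdot4^{-k}$. Then $W_1(G,G')\le C/k$ for an absolute constant $C$.*

*Proof.* Let $f$ be 1-Lipschitz with $f(0)=0$. Choose $P(u)=\sum_{j\le k}a_ju^j$ with $|f-P|\le C_0/k$ on $[-4,4]$. Then $|P|\le C_1=4+C_0$ on this interval.

For real $|u|>4$, the growth bound gives $|P(u)|\le C_1(u/2)^k$, and also $|f(u)|\le(u/2)^k$. Hence
$$|f(u)-P(u)|\le C_0/k+(1+C_1)(u/2)^k\quad\text{for all real }u.$$
On the complex circle $|u|=2$, the growth bound gives $|P|\le C_12^k$. By Cauchy's inequalities, $\sum_j|a_j|\le2C_12^k$. The $k$th moments of $G$ and $G'$ sum to at most 3, so
$$\left|\int f\,d(G-G')\right|\le\frac{2C_0}k+3(1+C_1)2^{-k}+4C_12^{-k}.$$
Kantorovich duality concludes the proof. $\square$

**Lemma 3.** *Let $k\ge1$, $t\in(0,1)$, $\varepsilon>0$ and $b=t\varepsilon/(3k)$. There are distributions $\Pi_0,\Pi_1$ on $[-\varepsilon,\varepsilon]$ with the same first $k$ moments, such that $\Pi_0(\{-b\})\ge1-t$ and $\Pi_1(\{b\})\ge1-t$.*

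*Proof.* By scaling, take $\varepsilon=1$. Bernstein's inequality gives $|P(b)-P(-b)|\le3bk\|P\|=t\|P\|$ for polynomials of degree at most $k$. By the Hahn–Banach and Riesz theorems, there is a signed measure $\nu$ on $[-1,1]$, of total variation at most $t$, with $\int P\,d\nu=P(b)-P(-b)$ for all such $P$. The measures $\delta_{-b}+\nu_+$ and $\delta_b+\nu_-$ then have equal moments of orders $0,\dots,k$, and mass at most $1+t$. Normalize them. $\square$

**Lemma 4.** *Let $G$ have infinite support and a finite absolute moment of order $k$. Suppose that the first $k$ moments of distributions $G_N$ converge to those of $G$. Then there are $t_N\to0$ and distributions $H_N$ on a fixed finite set such that, for large $N$, the mixture $(1-t_N)G_N+t_NH_N$ has the same first $k$ moments as $G$.*

*Proof.* Write $\mathbf m(\cdot)$ for the vector of the first $k$ moments. The point $\mathbf m(G)$ is interior to the convex hull of $\{(u,\dots,u^k):u\in\mathbb R\}$. Otherwise, separation would give a nonzero nonnegative polynomial with nonpositive integral under $G$, contradicting the infinite support. It is therefore interior to the convex hull of finitely many points of that curve.

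Take $t_N=|\mathbf m(G_N)-\mathbf m(G)|^{1/2}+1/N$. The required moment vector of $H_N$ is
$$\mathbf m(G)+\frac{1-t_N}{t_N}\big(\mathbf m(G)-\mathbf m(G_N)\big).$$
It converges to $\mathbf m(G)$, and so eventually lies in that finite hull. $\square$

The lower bounds share one construction. Assume $(\mathcal D_m)$, and divide $\mathbb R^m$ into cubes of side $N^{-3/m}$. Let $j(x)$ index the cube containing $\Phi(x)$, and let $\ell(x)$ be the distance from $\Phi(x)$ to the union of the cube boundaries. Put
$$\varphi(x)=\min(1,N^{4/m}\ell(x)),\qquad O_N=\{x:\ell(x)>N^{-4/m}\}.$$
The set $O_N$ is open and $\varphi=1$ on it. Since $\Phi(X)$ has a bounded density, each cube has probability $O(N^{-3})$, and $\mu(O_N)\to1$.

**Lemma 5.** *Assume $(\mathcal D_m)$. Let $g$ be continuous, with range in a compact subset of $(1/4,1/2)$. Let $\varepsilon_N\to0$ and integers $k_N$ satisfy $\varepsilon_N^{k_N+1}\le N^{-\vartheta}$ for some $\vartheta>\kappa$. For each $N$, let $\Pi_0,\Pi_1$ be distributions on $[-\varepsilon_N,\varepsilon_N]$ with the same first $k_N$ moments. For large $N$ there are two priors, on models satisfying $\mathcal H(4)$ with $c\equiv1$, such that the following statements hold.*

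*a) Under prior $i$, $V(x)=\varphi(x)U_{j(x)}$, where the $U_j$ are independent with law $\Pi_i$. The Lipschitz constant of $V$ is $O(\varepsilon_NN^{4/m})$.*

*b) Prior 0 is supported on $\mathcal P$. If $\vartheta>1/2$, prior 1 can also be taken to be supported on $\mathcal P$.*

*c) Let $\mathbb P_i$ denote probability averaged over prior $i$. The laws of $((X_l,Y_l)_{l\le N},X)$ under $\mathbb P_0$ and $\mathbb P_1$ have total variation distance tending to zero.*

*d) For $f$ bounded on $[-\varepsilon_N,\varepsilon_N]$, the variance of $\int f(V)\,d\mu$ under either prior is $O(N^{-3}\sup f^2)$.*

*Proof.* Define $V$ as in a), and put $\lambda=1-\log(1+V)$ and $\gamma=g/\lambda$. The Lipschitz bound holds because $\varphi$ vanishes on the cube boundaries. Part d) follows by writing the integral as a sum of independent terms, one for each cube.

Let
$$\Delta_x(z)=\int(1+\varphi(x)u)^z\,(\Pi_0-\Pi_1)(du),\qquad R=1/\log(1/\varepsilon_N).$$
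For $0\le z\le2\log N$, the functions $v\mapsto(1+v)^z$ and $v\mapsto(1+v)^z\log(1+v)$ are analytic and bounded by $N^{2R}$ on the disc $|v|\le R$. On $[-\varepsilon_N,\varepsilon_N]$, they are therefore within $2N^{2R}(\varepsilon_N/R)^{k_N+1}$ of their Taylor polynomials of degree $k_N$. Since $\varepsilon_N/R=\varepsilon_N^{1-o(1)}$ and the moments match,
$$|\Delta_x(z)|+|\Delta_x'(z)|\le N^{-\vartheta+o(1)},\qquad0\le z\le2\log N,\tag{A.1}$$
uniformly in $x$. On the same range, $(1+V)^z=N^{o(1)}$ and $\lambda=1+o(1)$ uniformly.

Let $K(z)=\min(1,(z_0+1-z)_+)$. Given $X=x$, set $Y=e^{g(x)Z}$, where $Z\ge0$ has, under prior $i$, the survival function
$$S_i(z|x)=e^{-z}\big\{(1+V(x))^z+iK(z)\Delta_x(z)\big\}.$$
We have $S_i(0|x)=1$, and by (A.1) the corresponding density is positive. The first term is the Pareto survival function $e^{-\lambda z}=y^{-1/\gamma(x)}$, where $y=e^{g(x)z}$. The relative remainder vanishes for $z>z_0+1$. For $z\le z_0+1$ it is at most $N^{-\vartheta+o(1)}$, whereas $y^{-\rho/\gamma(x)}=e^{-\rho\lambda z}\ge N^{-\kappa-o(1)}$. Thus $\mathcal H(4)$ holds.

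Average $S_i$ over $U_{j(x)}$, and let $f_i$ be the resulting density. The two averaged survival functions differ by $e^{-z}(1-K(z))\Delta_x(z)$. Consequently:

- $f_0=f_1$ on $(0,z_0)$;
- $|f_0-f_1|\le e^{-z}N^{-\vartheta+o(1)}$ and $f_0\ge e^{-z}N^{-o(1)}$ on $[z_0,2\log N]$;
- both densities put mass $N^{-2+o(1)}$ beyond $2\log N$.

As $e^{-z_0}=N^{2\kappa-1}$, we obtain, uniformly in $x$,
$$\int\big(\sqrt{f_0}-\sqrt{f_1}\big)^2\le N^{-1-2(\vartheta-\kappa)+o(1)}+N^{-2+o(1)}=o(1/N).$$
If $\vartheta>1/2$, we may take $K\equiv0$ instead. Both priors are then supported on $\mathcal P$, and the first term of the bound becomes $N^{-2\vartheta+o(1)}=o(1/N)$.

With probability $1-O(1/N)$, the $N+1$ covariates lie in distinct cubes. Given such covariates, the variables $Z_l$ are independent under $\mathbb P_i$, with the densities $f_i$ above. Subadditivity of the squared Hellinger distance over products proves c). $\square$

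### A.2 Proofs of main results

**Proof of Theorem 1.** Let $L(z)=\mathbb E[c(X)(1+V)^z]$ and $\lambda=g/\gamma$. Note that $\varepsilon_0\le1/8$ and $|\lambda-1|\le2\varepsilon_0$. Condition $\mathcal H(M)$ at $y=e^{zg(x)}$ gives, for $z\ge0$,
$$|\mathbb E\hat L(z)-L(z)|\le M^2e^{-\rho z+2(1+\rho)\varepsilon_0z},\qquad\operatorname{Var}\hat L(z)\le\frac{2M^2}Ne^{(1+2\varepsilon_0)z}.$$
We have $e^{-\rho z_0}=(e^{z_0}/N)^{1/2}=N^{-\kappa}$, $(1+\rho)z_0\le\log N$ and $2\varepsilon_0\le\zeta$. Hence, in $L^2$ norm and for all integers $i,l\ge0$,
$$\|(\hat L-L)(z_0+i)\|_2\le3M^22^iN^{-\kappa+\zeta},\qquad\|\nabla^l(\hat L-L)(z_0)\|_2\le3M^23^lN^{-\kappa+\zeta}.$$

Put $b_l=\big|\binom{-z_0}l\big|$, so that $\sum_lb_lt^l=(1-t)^{-z_0}$ for $0\le t<1$. Then
$$\sum_{l\le J}b_l3^l\le(3/\zeta)^J(1-\zeta)^{-z_0}\le N^{\zeta\log(3/\zeta)+2\zeta}.$$
Moreover $\nabla^lL(z_0)=\mathbb E[c(X)(1+V)^{z_0}V^l]$, so the binomial series gives
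$$m_j=\sum_{l\ge0}\binom{-z_0}l\nabla^{j+l}L(z_0).$$
The terms with $l>J$ contribute at most
$$M2^{z_0}\sum_{l>J}b_l\varepsilon_0^l\le M4^{z_0}(2\varepsilon_0)^{J+1}\le M/N.$$
Combining these bounds with the choice of $\zeta$,
$$\|\hat m_j-m_j\|_2\le4M^23^jN^{-(\kappa+\theta)/2},\qquad j\ge0.$$

By Markov's inequality, the bounds $|\hat m_j-m_j|\le4^jN^{-\theta}/(4M)$ hold for all $j\ge0$ outside an event of probability at most
$$256M^6N^{-(\kappa-\theta)}\sum_{j\ge0}(9/16)^j\le600M^6N^{-(\kappa-\theta)}.$$
Since $m_0\ge1/M$, these bounds give the first inequality in (3.2) and $\hat m_0\ge1/(2M)$. Since $|m_j|\le m_0$, they also give
$$\left|\frac{\hat m_j}{\hat m_0}-\frac{m_j}{m_0}\right|\le2M\big(|\hat m_j-m_j|+|\hat m_0-m_0|\big)\le4^jN^{-\theta}.\qquad\square$$

**Proof of Theorem 2.** By (3.2), $Q\in\hat{\mathcal Q}$. Fix $Q'\in\hat{\mathcal Q}$ and put $\bar\varepsilon=\max(\varepsilon,16N^{-\theta/2})$. If $\bar\varepsilon>1$, then $W_1(Q,Q')\le1\le16r$.

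Otherwise, let $k$ be the largest even integer such that $(16/\bar\varepsilon)^k\le N^\theta$. Then
$$2\le k\le\log N\qquad\text{and}\qquad k\ge\frac{\theta\log N}{2\log(16/\bar\varepsilon)}.$$
After dividing the variable by $\bar\varepsilon$, the moments of order $j\le k$ of $Q$ and $Q'$ differ by at most $2(4/\bar\varepsilon)^kN^{-\theta}\le2\cdot4^{-k}$. Lemma 2 gives $W_1(Q,Q')\le C\bar\varepsilon/k\le8Cr$.

For every Borel set $A$, $|Q(A)-P_V(A)|\le w$. Together with $\hat v_p\ge\mathsf q_p(Q)\ge-\varepsilon$, this proves (3.3) and the first inequality in (3.4). Finally,
$$\delta\big(\mathsf q_p(Q')-\mathsf q_{p+\delta}(Q)\big)\le\int_p^{p+\delta}|\mathsf q_t(Q')-\mathsf q_t(Q)|\,dt\le W_1(Q,Q'),$$
and $\mathsf q_{p+\delta}(Q)\le\mathsf q_{p+w+\delta}(P_V)$. Taking the supremum over $Q'$ completes the proof. $\square$

**Proof of Theorem 3.** The interior of the set where $\mathcal H(M)$ holds has $\mu$-measure tending to one as $M\to\infty$. Since $\operatorname{diam}B_n(X)\to0$ in probability, we may, after discarding an event of arbitrarily small limiting probability, assume that $\mathcal H(M)$ holds on $B=B_n(X)$ for a fixed $M$. By continuity at $X$, the oscillations of $\gamma$ and $c$ on $B$ tend to zero in probability. In particular $w\to0$ in probability.

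Cells of mass at most $n^{s/2-1}$ have total mass at most $n^{-s/2}$. The number $N$ of observations in $B$ therefore exceeds $n^{s/3}$ with probability tending to one, and so does $N'$.

For the pilot (4.1), let $\gamma_-$ and $\gamma_+$ be the infimum and supremum of $\gamma$ on $B$. Fix $t>1$, and condition on $B$ and on a large $N'$. The maximum in (4.1) exceeds $(tN')^{\gamma_+}$ with probability at most $2M^2/t$. It is below $(N'/t)^{\gamma_-}$ with probability at most $e^{-t/(2M)}$. Hence
$$\sup_B|g_n-\gamma|\le\gamma_+-\gamma_-+O_{\mathbb P}(1/\log n),$$
which proves $(\mathcal G)$.

For any pilot satisfying $(\mathcal G)$, we have $\varepsilon\to0$ in probability, and so $r_n=o_{\mathbb P}(1/\log n)$. Condition on the pilot, on $B$, and on which observations fall in $B$. Those observations are then independent with the law considered in Section 3. By Theorem 1, the conclusions of Theorem 2 hold with probability tending to one.

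We may assume $p+\delta<1$. Applying (3.4) with $\delta/2$ gives $\hat v_p=o_{\mathbb P}(1)$ and, with probability tending to one,
$$\hat v_p\le\mathsf q_{p+\delta}(P_V)+2Cr_n/\delta.\tag{A.2}$$
Thus $\hat\gamma_p-\gamma\to0$ and $\hat m_0/c\to1$ in probability, uniformly on $B$. The difference $\hat\gamma_p(x)-\gamma(x)$ has the sign of $\hat v_p-V(x)$, and its modulus is at most a constant times $|\hat v_p-V(x)|$. With (3.3), this proves i).

By Lemma 1, uniformly in $x\in B$,
$$\log\frac{\hat e_p(\beta_n|x)}{e(\beta_n|x)}=\big(\hat\gamma_p(x)-\gamma(x)\big)T_n+o_{\mathbb P}(1).\tag{A.3}$$
On $\{V\le\hat v_p\}$, which is a proportion at least $p-w$ of $B$, the first term on the right is nonnegative. This proves ii).

The set $\{V\ge\mathsf q_{p+\delta}(P_V)\}$ is a proportion at least $1-p-\delta$ of $B$. On this set, (A.2) bounds the first term in (A.3) from above by a constant times $T_nr_n$. If $T_nr_n\to0$ in probability, then $e(\beta_n|x)>(1-\delta)\hat e_p(\beta_n|x)$ on the whole set with probability tending to one. This proves iii). $\square$

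**Proof of Theorem 4.** We begin with ii). Let $\tilde e_n$ denote the competing bound, use it in (4.2), and put $\delta=\min(p,1-p)/4$. For $h\ge2$, let
$$F_n(h)=\{C_n(h)<p-\delta\}\cup\{C_n(1/h)>p+\delta\}.$$
Exactness implies $\mathbb P(F_n(2))\to0$.

Call a function *admissible* if it is continuous, has range in a compact subset of $(1/4,1/2)$, and is locally constant on an open set of measure greater than $3/4$. We claim that, arbitrarily close to any admissible $g$ in supremum norm, there is an admissible $\gamma$ whose Pareto model has $\mathbb P(F_n(4))\ge1/4$ for some arbitrarily large $n$.

Work along a subsequence on which $T_n/\log n\to\infty$, and put $N=2n$. Choose $\varepsilon_N\to0$ with $\varepsilon_NT_n/\log n\to\infty$. Apply Lemma 3 with $k=\lceil\log N\rceil$ and $t=\delta/20$, so that $bT_n\to\infty$. Then apply Lemma 5 with $m=1$ and $\vartheta=1$, taking both priors on $\mathcal P$. For large $N$, all the resulting functions $\gamma$ are admissible, because $\mu(O_N)\to1$. They converge uniformly to $g$.

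Let $A$ be the event that $g$ is constant on $B_n(X)$. By $(\mathcal B)$, $\mathbb P(A)\ge3/4$ for large $n$. Let $e_0$ and $e_1$ be the Pareto expectiles of level $\beta_n$ with tail indices
$$\frac{g(X)}{1-\log(1-b)}\qquad\text{and}\qquad\frac{g(X)}{1-\log(1+b)}.$$
By Lemma 1, $e_1/e_0\to\infty$ uniformly. The events $I_i=\{e_i/4\le\tilde e_n(X)\le4e_i\}$ are therefore disjoint for large $n$.

Under $\mathbb P_i$, the proportion of $B_n(X)$ on which $V\ne(2i-1)b$ has expectation at most $t+o(1)$. It exceeds $\delta$ with probability at most $1/20+o(1)$. When it does not, and $A$ occurs, the expectile equals $e_i$ on a proportion at least $1-\delta$ of the cell. Since $\tilde e_n$ is constant on the cell, $F_n(4)$ then occurs unless $I_i$ does. By Lemma 5c),
$$\mathbb P_0(F_n(4))+\mathbb P_1(F_n(4))\ge\mathbb P_0(A\setminus I_0)+\mathbb P_1(A\setminus I_1)-\tfrac1{10}-o(1)\ge\tfrac34-\tfrac1{10}-o(1).$$
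The right side eventually exceeds $1/2$, and some realization of one of the priors proves the claim.

For this fixed $n$, every model in $\mathcal P$ whose tail index is uniformly close enough to $\gamma$ has $\mathbb P(F_n(2))\ge1/5$. Indeed, the laws of the samples are close in total variation, and the expectiles differ by a factor at most 2. Start from $g\equiv1/3$ and iterate. We obtain nested closed balls in $\mathcal P$ with radii tending to zero, and integers $n_l\to\infty$, such that $\mathbb P(F_{n_l}(2))\ge1/5$ throughout the $l$th ball. Their common point proves ii).

For i), take $\Pi_0=\Pi_1$ uniform on $\{-\varepsilon_N,\varepsilon_N\}$, where $\varepsilon_N\to0$ and $\varepsilon_NT_n\to\infty$. With probability tending to one, $X\in O_N$ and its cube contains no sample point. Given this event, the sample and $X$, the sign of $V(X)$ is uniform. The ratio of the two possible expectiles tends to infinity, so
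$$\mathbb P_0\big(\tilde e_n(X)/e(\beta_n|X)\notin[1/4,4]\big)\ge\tfrac12-o(1).$$
The same argument with nested balls gives one model in $\mathcal P$ under which the ratio leaves $[1/2,2]$ with probability at least $1/5$ for infinitely many $n$. $\square$

**Proof of Theorem 5.** Fix $0<t<\min(p,1-p)-\delta$, and let
$$k=\left\lceil\frac{\log N}{\log(1/\varepsilon_N)}\right\rceil\le\frac{2\log N}{\log(1/\varepsilon_N)}.$$
Apply Lemma 3, in which now $b\ge t\bar r_N/6$, and then Lemma 5 with $\vartheta=1$ and both priors on $\mathcal P$.

By Lemma 5d), under prior $i$ the law $P_V$ has an atom of mass at least $1-t-o_{\mathbb P}(1)$ at $(2i-1)b$. With prior probability tending to one, both $\mathsf q_{p-\delta}(P_V)$ and $\mathsf q_{p+\delta}(P_V)$ therefore equal $(2i-1)b$. For $c_0=t/7$, the two corresponding target intervals are disjoint. By Lemma 5c), the two averaged probabilities of missing the target sum to at least $1-o(1)$. $\square$

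**Proof of Theorem 6.** On the event (3.2), take any $Q'\in\hat{\mathcal Q}$, and let $G_N$ be its image under $v\mapsto v/\sigma_N$. For $1\le j\le\log N$,
$$\left|\int u^j\,dG_N-\mathbb E(V/\sigma_N)^j\right|\le2(4/\sigma_N)^jN^{-\theta}+w\,\mathbb E|V/\sigma_N|^j.\tag{A.4}$$
This bound is deterministic and $\hat{\mathcal Q}$ is nonempty on the event (3.2). It therefore suffices to study $\mathsf q_p(G_N)$ along arbitrary deterministic sequences satisfying (A.4).

In i), all moments of $G_N$ converge to those of $G$. The method of moments gives weak convergence, and hence $\mathsf q_p(G_N)\to\mathsf q_p(G)$.

In ii), the first $k$ moments converge, because $\theta>ka$. With the notation of Lemma 4,
$$\mathsf q_p(G_N)\le\mathsf q_{p+t_N}\big((1-t_N)G_N+t_NH_N\big)\le\chi_k(p+t_N)\to\chi_k(p).$$

For iii), since $u<\chi_k(p)$, there is a distribution $G'$ with the same first $k$ moments as $G$ and with $p':=G'((-\infty,u])<p$. Condition $G$ and $G'$ on $[-\log N,\log N]$, and restore their moments by Lemma 4. This gives distributions $G_N$ and $G_N'$ on that interval with equal first $k$ moments. They converge to $G$ and $G'$ in total variation, and their $k$th absolute moments converge too.

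Let $\Pi_0$ and $\Pi_1$ be their images under multiplication by $\sigma_N$. Lemma 5 applies with $\varepsilon_N=\sigma_N\log N$ and any $\vartheta\in(\kappa,(k+1)a)$. Since $m>4/a$, the Lipschitz constants tend to zero, so both priors are eventually supported on $\mathcal L$. The coverage assumption gives
$$p-o(1)\le\mathbb P_1\big(V(X)\le\tilde v_N(X)\big)\le p'+o(1)+\mathbb P_1\big(\tilde v_N(X)>u\sigma_N\big).$$
By Lemma 5c), $\mathbb P_0(\tilde v_N(X)>u\sigma_N)\ge p-p'-o(1)$.

Finally, apply Lemma 5d) to $f(\cdot/\sigma_N)$, where $f$ is bounded and continuous or $f=|\cdot|^k$. As $\mu(O_N)\to1$, it shows that $\int f(V/\sigma_N)\,d\mu\to\int f\,dG$ in probability under prior 0. Using a countable convergence-determining family of functions $f$, we find sets of models with prior probability tending to one, such that every sequence chosen from them satisfies $V/\sigma_N\to_kG$. Each of these sets contains a model under which $\mathbb P(\tilde v_N(X)>u\sigma_N)\ge p-p'-o(1)$, which proves iii). $\square$
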